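# Nearly Flat Channels and the Limits of Eigenvalue based Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-minimum eigenvalue (MME) and energy with minimum eigenvalue (EME) detectors of Zeng and Liang find a white source through the correlation that a multipath channel gives it. We ask how far they can be improved. We assume white Gaussian sources, white Gaussian noise of unknown power, a fixed false alarm level, and $N+1$ iid Rayleigh taps normalized to a fixed received SNR. If there are at least as many sources as receivers and the smoothing factor exceeds $N$, no blind detector beats their miss probability by more than a constant factor as the sample size $N_s$ grows. For one source, one receiver and $N\ge2$, we find the exact asymptotics. The smallest miss probability is of order $N_s^{-d}$, where $d$ is an explicit rational number close to $N/\sqrt2$, although counting equations suggests $N$. An extra factor $\log N_s$ appears exactly when the number of taps is a Pell number $5,12,29,\dots$. We give a detector that approaches the optimal constant. For large $N$ and vanishing miss probability, MME and EME with smoothing factor $N+1$ need $\Theta(\log N)$ times as many samples as the optimum.

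## 1 Introduction

A secondary user rarely knows its noise power accurately, and this defeats energy detection at low signal-to-noise ratio (SNR) [2]. Zeng and Liang [1] removed the need for this knowledge. Their MME and EME detectors stack $L$ consecutive samples and test whether the resulting covariance matrix is a multiple of the identity. In [1, Section 3.2] they identify iid sources as the worst case, and argue that a dispersive channel will very probably make the eigenvalues unequal even then.

With finitely many samples the eigenvalues must differ by a detectable amount. A channel whose power response is nearly flat hides the source, however high the SNR. The reliability of the method therefore depends on how often such channels occur.

Most later theory treats flat fading with several antennas and $L=1$. In that setting, Bianchi et al. [3] computed error exponents and showed that the generalized likelihood ratio test beats the eigenvalue ratio, and Onatski et al. [4] found the power envelope in high dimension. Bollig et al. [5] allow smoothing, and show that uncertain noise coloring gives MME an SNR wall. Diversity orders of sensing as the SNR grows were studied in [6]. We know of no earlier work that finds the optimal blind miss probability over a random multipath channel.

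We show that, with at least as many sources as receivers, this probability has the same order as the probability of a nearly flat channel. For one source and one receiver we compute the latter. Flatness then means that $N$ complex autocorrelations vanish, so one expects them to be smaller than $\varepsilon$ with probability about $\varepsilon^{2N}$. For $N\ge2$ this is wrong. Up to a possible logarithm the probability is of order $\varepsilon^{2d}$, where
$$d=\min_{1\le j\le N}\left(\frac{\lfloor (N+1)^2/4\rfloor}{j}+\frac{j-1}{2}\right)=\frac{N+1}{\sqrt2}-\frac12+O(1/N).\tag{1}$$
We also find the limiting shape of the small autocorrelations, which leads to an asymptotically optimal detector.

Exponents of this kind are called real log canonical thresholds. Their role in statistics was developed by Watanabe [7]. The work closest in spirit to ours is [8], which uses them to measure the parameters that fool a partial correlation test. Weighted scaling is a standard way to compute such thresholds [9], and reflection of roots in the unit circle is a classical tool for flat sequences [10].

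Section 2 describes the model. Section 3 presents the detectors and analyzes nearly flat channels. Section 4 gives the optimal performance and compares MME and EME with it. Section 5 discusses limitations and open questions, and Section 6 concludes. Two proofs are placed in the appendices.

We write $\dagger$ for conjugate transpose, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. The vector $\xi\in\mathbb C^N$ is standard complex Gaussian.

## 2 System Model and Background

There are $M$ receivers and $P$ sources. For $n=1,\dots,N_s$ we observe
$$\mathcal H_0:\ \mathbf x(n)=\sigma\boldsymbol\eta(n),\qquad \mathcal H_1:\ \mathbf x(n)=\sigma\Big(\sqrt\rho\sum_{k=0}^N H_k\mathbf s(n-k)+\boldsymbol\eta(n)\Big).$$
All entries of $\mathbf s(n)$ and $\boldsymbol\eta(n)$ are independent standard circular complex Gaussians. The channel $(H_0,\dots,H_N)$, with $H_k\in\mathbb C^{M\times P}$, is independent of them and uniform on the sphere $\sum_k|H_k|^2=M$. This is iid Rayleigh multipath normalized so that the received SNR is $\rho>0$.

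Fix $0<\alpha<1$. A *blind detector* is any test, possibly randomized, whose false alarm probability is at most $\alpha$ for every $\sigma$. Its miss probability $P_m$ is averaged over the channel, and $P_m^*$ is the infimum of $P_m$ over blind detectors. Unless stated otherwise, $N_s\to\infty$ with the other parameters fixed.

Define
$$D_k=\sum_jH_{j+k}H_j^\dagger-\delta_{k0}I,\qquad D=(D_0,\dots,D_N),\qquad V(\varepsilon)=\Pr(|D|\le\varepsilon).$$
The channel is *flat* if $D=0$. In the detection problem we put
$$\varepsilon=\frac{1+1/\rho}{\sqrt{N_s}},\qquad \theta=D/\varepsilon.\tag{2}$$
In the proofs we choose units so that $\sigma^2(1+\rho)=1$ under $\mathcal H_1$. The covariance of the data at lag $k$ is then $\delta_{k0}I+\theta_k/\sqrt{N_s}$, and $\operatorname{tr}\theta_0=0$.

We use one consequence of resolution of singularities [7, Theorem 7.1]. Let $f\ge0$ be real analytic on a sphere, and suppose that it vanishes somewhere but not everywhere. Then the measure of $\{f\le t\}$ is asymptotic to $ct^\lambda(\log 1/t)^k$ as $t\to0$, for some rational $\lambda>0$ and integer $k\ge0$. If $P\ge M$ and $N\ge1$, this applies to $|D|^2$. In particular, for some $b_0$,
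$$V(R\varepsilon)\le CR^{b_0}V(\varepsilon)\qquad(R\ge1,\ 0<\varepsilon\le1/2).\tag{3}$$

We call $M=P=1$, $N\ge2$ the *scalar case*. There we write $h_k$ for the taps and identify $D$ with $r=(r_1,\dots,r_N)$, where $r_k=\sum_jh_{j+k}\bar h_j$. Put $T_j=j(j+1)/2$ and
$$W=\Big\lfloor\frac{(N+1)^2}{4}\Big\rfloor,\qquad m=\min\{j:T_j\ge W\},\qquad \beta=\frac{W-T_{m-1}}{m}\in(0,1].$$
Consecutive terms in (1) differ by $\frac12(1-W/T_j)$. So the minimum is attained at $j=m$, and $d=m-1+\beta$. Define
$$\Phi(\varepsilon)=\begin{cases}\varepsilon^{2d},&\beta<1,\\ \varepsilon^{2d}\log(1/\varepsilon),&\beta=1.\end{cases}$$
The equation $T_j=W$ is equivalent to $(2j+1)^2-2(N+1)^2=\pm1$. Hence $\beta=1$ exactly when $N+1$ is a Pell number.

| taps $N+1$ | 3 | 4 | 5 | 6 | 7 | 10 | 12 | 29 |
|---|---|---|---|---|---|---|---|---|
| $m$ | 2 | 3 | 3 | 4 | 5 | 7 | 8 | 20 |
| $d$ | 3/2 | 7/3 | 3 | 15/4 | 22/5 | 46/7 | 8 | 20 |
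| logarithm | no | no | yes | no | no | no | yes | yes |

Table 1: The exponent in the scalar case.

## 3 Blind Detections and Nearly Flat Channels

### 3.1 The algorithms

Let $\hat R$ be the sample covariance matrix of the stacked vectors $[\mathbf x^T(n),\dots,\mathbf x^T(n-L+1)]^T$, $L\le n\le N_s$. MME declares a signal if $\lambda_{max}(\hat R)/\lambda_{min}(\hat R)>\gamma_1$. EME, in its average eigenvalue form, does so if $\operatorname{tr}\hat R/(ML\lambda_{min}(\hat R))>\gamma_2$. We take $\gamma_1,\gamma_2$ to be the $(1-\alpha)$-quantiles under $\mathcal H_0$, so that $\gamma_i=1+O(N_s^{-1/2})$.

For the scalar case we introduce a third detector.

**Algorithm 1** *Autocorrelation likelihood (ACL) detection*

*Step 1.* For $k=1,\dots,N$, compute
$$y_k=\sqrt{N_s}\ \frac{\sum_{n=1}^{N_s-k}x(n+k)\overline{x(n)}}{\sum_{n=1}^{N_s}|x(n)|^2}.$$

*Step 2.* Compute
$$\Lambda(y)=\exp\Big(\sum_{k<m}|y_k|^2\Big)\,{}_1F_1(\beta;1;|y_m|^2),\qquad {}_1F_1(\beta;1;u)=\sum_{j\ge0}\frac{\Gamma(\beta+j)}{\Gamma(\beta)}\frac{u^j}{(j!)^2}.$$

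*Step 3.* Declare a signal if $\Lambda(y)>\gamma_3$ or $|y|>\gamma_4$.

Let $\gamma^*$ be the $(1-\alpha)$-quantile of $\Lambda(\xi)$. We take $\gamma_3>\gamma^*$, and then $\gamma_4$ so large that $\Pr(\Lambda(\xi)>\gamma_3)+\Pr(|\xi|>\gamma_4)<\alpha$. The algorithm uses $N$, but neither $\sigma$ nor $\rho$.

### 3.2 Reduction to nearly flat channels

**Theorem 1.** *Let $P\ge M$ and $N\ge1$, and let $\varepsilon$ be given by (2). For every $N_s$, every blind detector satisfies*
$$P_m\ge\tfrac23(1-\alpha)\,V\big(\tfrac13(1-\alpha)\varepsilon\big).\tag{4}$$
*If $L\ge N+1$ is fixed, then $P_m^{MME}\asymp P_m^{EME}\asymp P_m^*\asymp V(\varepsilon)$ as $N_s\to\infty$.*

*Proof.* Fix a channel with $|\theta|\le(1-\alpha)/3$. The full data vector has covariance $I+E$, where $|E|^2\le2|\theta|^2<1/4$. Its Kullback–Leibler divergence from unit white noise is
$$\operatorname{tr}E-\log\det(I+E)\le|E|^2.$$
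By Pinsker's inequality the total variation distance is at most $|\theta|$. So this channel is missed with probability at least $1-\alpha-|\theta|$, which gives (4).

Now let the channel be arbitrary, and let $R$ be the conditional mean of $\hat R$. Since $\operatorname{tr}R=ML$, the scalar matrix nearest to $R$ in Frobenius norm is $I$. Since $L\ge N+1$, we have $|R-I|\ge|\theta|/\sqrt{N_s}$. If MME or EME misses, then $\hat R$ is within $C|\hat R|/\sqrt{N_s}$ of a scalar matrix. Therefore a miss implies
$$|\theta|\le C|\hat R|+\sqrt{N_s}\,|\hat R-R|.$$
The data are Gaussian and $N$-dependent with bounded variance, so each moment of the right side is bounded uniformly in the channel and in large $N_s$. Markov's inequality gives, for every $b$,
$$\Pr(\text{miss}\mid\text{channel})\le C_b(1+|\theta|)^{-b}.\tag{5}$$
Take $b>b_0$, sum over dyadic ranges of $|\theta|$, and use (3). This gives $P_m\le CV(\varepsilon)$ for both detectors. By (3), the bound (4) has the same order. ∎

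### 3.3 Probability of a nearly flat channel

Let $\mu$ be the measure on $\mathbb C^N$ carried by the subspace $\theta_{m+1}=\dots=\theta_N=0$ and given there by
$$d\mu=\frac{|\theta_m|^{2\beta-2}}{\pi^m\Gamma(\beta)}\,d\theta_1\cdots d\theta_m,$$
where $d\theta_k$ is area measure. Integration in polar coordinates gives
$$\mu\{|\theta|\le1\}=\frac1{\Gamma(d+1)},\qquad \int e^{2\operatorname{Re}\theta^\dagger y-|\theta|^2}d\mu(\theta)=\Lambda(y).\tag{6}$$

**Theorem 2.** *In the scalar case there is $K_N\in(0,\infty)$ such that, for every continuous compactly supported $\varphi$ on $\mathbb C^N$,*
$$\lim_{\varepsilon\to0}\frac{\mathrm E\,\varphi(r/\varepsilon)}{\Phi(\varepsilon)}=K_N\int\varphi\,d\mu.$$
*In particular, $V(\varepsilon)\sim K_N\Phi(\varepsilon)/\Gamma(d+1)$.*

The proof reduces to polynomial multiplication. For $p+q=N$, let
$$A(z)=1+\sum_{k=1}^qa_kz^k,\qquad B(z)=1+\sum_{k=1}^pb_kz^k,\qquad A(z)B(z)=1+\sum_{k=1}^Ng_k(w)z^k,$$
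where $w=(a,b)\in\mathbb C^N$. Note that $g(w)=0$ only at $w=0$. Let $t\cdot w$ denote the dilation that multiplies $a_k$ and $b_k$ by $t^k$. It multiplies $g_k$ by $t^k$ and volume by $|t|^{2W_p}$, where
$$W_p=T_p+T_q=T_N-pq.$$
Thus $W_p\ge W$, with equality exactly when $|p-q|\le1$.

**Lemma 1.** *Let $1\le j\le N$. If $w\ne0$ and $g_1(w)=\dots=g_{j-1}(w)=0$, then $(g_1,\dots,g_j)$ is a submersion at $w$.*

*Proof.* Write $A=\prod_{i\le q}(1-x_iz)$ and $B=\prod_{i>q}(1-x_iz)$, and put $\pi_k=\sum_ix_i^k$. By Newton's identities, $(g_1,\dots,g_j)$ and $(\pi_1,\dots,\pi_j)$ differ by an invertible polynomial change of variables, and $\pi_1=\dots=\pi_{j-1}=0$.

Suppose the $x_i$ take $\ell\ge1$ distinct nonzero values. If $\ell<j$, the equations $\pi_1=\dots=\pi_\ell=0$ form a nonsingular Vandermonde system for the multiplicities of these values. The multiplicities would then vanish, which is impossible. So $\ell\ge j$, and the matrix $(\partial\pi_k/\partial x_i)_{k\le j}=(kx_i^{k-1})_{k\le j}$ has rank $j$. The map $x\mapsto(g_1,\dots,g_j)$ factors through $w$, so the chain rule gives the claim. ∎

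*Proof of Theorem 2.*

*Step 1: reduction.* Regard $h(z)=\sum h_kz^k$ as a point of projective space. If $h$ has two or more nonzero taps, then $r_k\ne0$ at the distance $k$ between the outermost ones. So $r$ vanishes only at the monomials $z^p$. By compactness, only small neighborhoods of these points matter.

Near $z^p$, write
$$h(z)\ \propto\ A(z)\,(z^p+\bar b_1z^{p-1}+\dots+\bar b_p).\tag{7}$$
To first order, $h_{p+k}/h_p=a_k$ and $h_{p-k}/h_p=\bar b_k$. Hence $w$ is a local coordinate, in which the channel law has a continuous density with value $N!/\pi^N$ at $0$. On the unit circle $|h|\propto|AB|$, so $r=g+O(|g|^2)$. It therefore suffices to find the asymptotics of
$$I_p=\int_{\mathbb C^N}\varphi(g(w)/\varepsilon)\,dw.$$
Indeed, by uniform continuity, replacing $r$ by $g$ and freezing the density causes an error $o(\operatorname{vol}\{|g|\le C\varepsilon\})$. This volume is bounded by an integral of the same form.

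*Step 2: decomposition by scale.* Let $\|w\|_*=\max_k(|a_k|^{1/k},|b_k|^{1/k})$. Choose a continuous $\psi_0\ge0$ supported in $[1,2]$ with $\int\psi_0(t)\,dt/t=1$, and put $\psi(v)=\psi_0(\|v\|_*)$. Then
$$I_p=\int_0^\infty I(t)\frac{dt}t,\qquad I(t)=t^{2W_p}\int\varphi\Big(\frac{tg_1(v)}\varepsilon,\dots,\frac{t^Ng_N(v)}\varepsilon\Big)\psi(v)\,dv.$$
For small $\varepsilon$, $I(t)=0$ when $t\ge1$. We claim that for $t\le1$ and every $0\le j\le N$,
$$|I(t)|\le C\,\varepsilon^{2j}\,t^{2(W_p-T_j)}.\tag{8}$$

The integrand vanishes unless $|g_k(v)|\le\delta_k:=C\varepsilon t^{-k}$ for all $k$. By Lemma 1 and compactness, there is $\delta>0$ with the following property: if $\delta_1,\dots,\delta_i\le\delta$, the first $i$ constraints cut out a volume at most $C\prod_{k\le i}\delta_k^2$ in the support of $\psi$. Take the largest such $i\le j$, possibly $i=0$. Since $\delta_k$ is nondecreasing, $\delta_k>\delta$ for $i<k\le j$. The volume is thus at most $C\prod_{k\le j}\delta_k^2$, which proves (8).

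Let $j$ be the least index with $T_j\ge W_p$. Use (8) with $j-1$ for $t\le\varepsilon^{1/j}$, and with $j$ otherwise. This gives $I_p=O(\varepsilon^{2d_p}\log(1/\varepsilon))$, where $d_p$ is the minimum in (1) with $W_p$ in place of $W$. If $W_p>W$, then $d_p>d$ and this term is negligible. Assume from now on that $W_p=W$.

For $j<N$, let $Y_j=\{v\ne0:g_1(v)=\dots=g_j(v)=0\}$. This is a manifold by Lemma 1, and it is invariant under dilations. It is nonempty, because $1-z^N$ can be factored as $AB$. Let $\nu_j$ be its coarea measure, defined by $dv=d\nu_j\,dg_1\cdots dg_j$ along $Y_j$. Then $0<\int\psi\,d\nu_j<\infty$.

*Step 3: the case $\beta<1$.* Put $t=\tau\varepsilon^{1/m}$ with $\tau$ fixed. The factor $t^k/\varepsilon$ tends to infinity for $k<m$ and to zero for $k>m$. Substituting $\theta_k=t^kg_k/\varepsilon$ for $k<m$ gives
$$\frac{I(t)}{\varepsilon^{2d}}\to\tau^{2m\beta}\int_{Y_{m-1}}\int_{\mathbb C^{m-1}}\varphi\big(\theta',\tau^mg_m(v),0\big)\,d\theta'\,\psi(v)\,d\nu_{m-1}(v).$$
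By (8), the left side is bounded by $C\min(\tau^{2m\beta},\tau^{2m(\beta-1)})$, which is integrable against $d\tau/\tau$. So $I_p/\varepsilon^{2d}$ converges to the integral of $\varphi$ against a nonzero locally finite measure of the form $d\theta'\otimes\zeta(d\theta_m)\otimes\delta_0$.

Rescaling $\tau$ shows that $\zeta$ is homogeneous of degree $2\beta>0$. It is also rotation invariant, because dilations of modulus one preserve $\psi\,d\nu_{m-1}$. Hence $\zeta$ is a positive multiple of $|\theta_m|^{2\beta-2}d\theta_m$.

*Step 4: the case $\beta=1$.* Here $T_m=W<T_N$, so $d=m<N$. Put $t=\varepsilon^u$, so that $I_p=\log(1/\varepsilon)\int_0^\infty I(\varepsilon^u)\,du$. Applying (8) with $j=m,m-1,m+1$ gives
$$|I(\varepsilon^u)|\le C\varepsilon^{2m}\min\big(1,\ \varepsilon^{2(mu-1)},\ \varepsilon^{2(1-(m+1)u)}\big).$$
So only $1/(m+1)<u<1/m$ contributes in the limit. For such $u$, the substitution of Step 3 for $k\le m$ gives
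$$\varepsilon^{-2m}I(\varepsilon^u)\to\int\psi\,d\nu_m\cdot\int_{\mathbb C^m}\varphi(\theta,0)\,d\theta.$$
Dominated convergence proves the limit formula. The statement about $V$ follows from (6), because spheres have $\mu$-measure zero. ∎

**Remark:** For three taps, $r_1\approx a_1+b_1$ and $r_2\approx a_1b_1$ near the middle monomial. Echoes of size $\sqrt\varepsilon$ before and after the main path can cancel in $r_1$. A direct calculation gives $V(\varepsilon)\sim\frac43\varepsilon^3$, in agreement with $d=3/2$.

## 4 Performance Analysis

### 4.1 The smallest probability of miss

For $\mathcal A\subset\mathbb C^N$, define
$$J(\mathcal A)=\int\Pr(\theta+\xi\in\mathcal A)\,d\mu(\theta)=\mathrm E\big[\Lambda(\xi)\mathbf 1_{\mathcal A}(\xi)\big],\qquad J^*=J(\{\Lambda\le\gamma^*\}).$$
The two expressions for $J$ agree by (6).

Let $\mathcal T(y)$ be the Hermitian Toeplitz matrix with first row $(0,y_1,\dots,y_N)$. Put
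$$S_1(y)=\lambda_{max}(\mathcal T(y))-\lambda_{min}(\mathcal T(y)),\qquad S_2(y)=-\lambda_{min}(\mathcal T(y)).$$
Let $\tau_i$ be the $(1-\alpha)$-quantile of $S_i(\xi)$, and let $J_i=J(\{S_i\le\tau_i\})$.

**Theorem 3.** *In the scalar case, with $\varepsilon$ given by (2) and $N_s\to\infty$,*
$$P_m^*\sim K_NJ^*\,\Phi(\varepsilon).$$
*ACL is a blind detector for all large $N_s$. The limit of $P_m^{ACL}/P_m^*$ can be made arbitrarily close to $1$ by taking $\gamma_3$ close to $\gamma^*$. For $L=N+1$,*
$$P_m^{MME}\sim K_NJ_1\Phi(\varepsilon),\qquad P_m^{EME}\sim K_NJ_2\Phi(\varepsilon).$$

*Proof.* Let $\ell_\theta$ be the likelihood ratio of the data, given the channel, with respect to unit white noise. For bounded $\theta$, the band matrix $E$ in the proof of Theorem 1 satisfies $\operatorname{tr}E=0$, $\|E\|=O(N_s^{-1/2})$ and $\operatorname{tr}E^2=2|\theta|^2+o(1)$. Expand $\log\det(I+E)$ and $(I+E)^{-1}$ to second order. Under white noise this gives, uniformly for bounded $\theta$,
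$$\log\ell_\theta=x^\dagger Ex-x^\dagger E^2x+\tfrac12\operatorname{tr}E^2+o_P(1)=2\operatorname{Re}\theta^\dagger y-|\theta|^2+o_P(1).\tag{9}$$
Also $y\to\xi$ in law, by the central limit theorem for finitely dependent variables. This shows that ACL eventually has false alarm probability below $\alpha$.

*Achievability.* By (9) and Le Cam's third lemma [11, Chapter 6], $y\to\theta^\circ+\xi$ in law along any channels with $\theta\to\theta^\circ$. Along such channels, for $L=N+1$, the MME and EME statistics equal $1+(S_i(y)+o_P(1))/\sqrt{N_s}$. Each $S_i$ is convex, positively homogeneous and positive away from $0$, so $\sqrt{N_s}(\gamma_i-1)\to\tau_i$.

Thus the conditional miss probability of each of the three detectors converges to $\Pr(\theta+\xi\in\mathcal A)$, uniformly for bounded $\theta$. Here $\mathcal A$ is $\{S_i\le\tau_i\}$ or $\{\Lambda\le\gamma_3,\ |y|\le\gamma_4\}$, a bounded set with null boundary.

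The bound (5) also holds for ACL, by the same moment argument applied to the event $|y|\le\gamma_4$. By (3), (5) and Theorem 2, channels with $|\theta|>R$ contribute at most $C\Phi(\varepsilon)/R$ to $P_m$. Theorem 2 therefore gives $P_m\sim K_NJ(\mathcal A)\Phi(\varepsilon)$. For ACL, $J(\mathcal A)\le J(\{\Lambda\le\gamma_3\})$, which tends to $J^*$ as $\gamma_3\downarrow\gamma^*$.

*Converse.* Take any sequence of blind detectors, and let $\chi\in[0,1]$ be the probability of deciding "no signal" given the data. Let $\mathrm E_0$ denote expectation under unit white noise, so that $\mathrm E_0\chi\ge1-\alpha$. For continuous compactly supported $0\le\varphi\le1$,
$$P_m\ge\mathrm E_0\big[\chi\,\mathrm E_h(\varphi(\theta)\ell_\theta)\big].$$
By (9) and Theorem 2,
$$\mathrm E_h(\varphi(\theta)\ell_\theta)/\Phi(\varepsilon)=K_N\Lambda_\varphi(y)+o_P(1),$$
where $\Lambda_\varphi$ is the second integral in (6) with $\varphi$ inserted.

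Pass to a subsequence that attains $\liminf P_m/\Phi$ and along which $(\chi,y)$ converges in law to some $(\chi_\infty,\xi)$. Fatou's lemma, followed by $\varphi\uparrow1$, gives $\liminf P_m/\Phi\ge K_N\mathrm E[\chi_\infty\Lambda(\xi)]$. Finally,
$$\mathrm E[\chi_\infty\Lambda]-J^*=\mathrm E\big[(\chi_\infty-\mathbf 1_{\Lambda\le\gamma^*})(\Lambda-\gamma^*)\big]+\gamma^*\big(\mathrm E\chi_\infty-(1-\alpha)\big)\ge0.\qquad∎$$

### 4.2 Sample cost of MME and EME

Fix $N$, $\rho$ and $\alpha$, and let the required miss probability tend to zero. By Theorem 3, the number of samples needed by MME or EME with $L=N+1$, divided by the smallest possible number, tends to $(J_i/J^*)^{1/d}$.

**Theorem 4.** *There are $c,C,N_0$, depending only on $\alpha$, such that for $N\ge N_0$ and $i=1,2$,*
$$c\log N\le(J_i/J^*)^{1/d}\le C\log N.$$

The proof is in Appendix A. The logarithm is the one that Meckes [12] found in the norm of a random Toeplitz matrix; see also [13].

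### 4.3 Finite samples and several receivers

Theorem 2 concerns a scalar channel of fixed length. Its lower bound extends in two directions, as proved in Appendix B.

**Theorem 5.** *Let $N\ge2$ and $0<\varepsilon\le1/2$, and let $d$ be given by (1).*

*(a) If $M=P=1$, then $V(\varepsilon)\ge\big(c/\log(1/\varepsilon)\big)^N\varepsilon^{2d}$ with an absolute constant $c$.*

*(b) If $M=P$, then $V(\varepsilon)\ge c_{M,N}\,\varepsilon^{2dM^2+M^2-1}$.*

The quantity $\varepsilon$ in (2) exceeds $N_s^{-1/2}$. So (4) gives, for every $N_s\ge2$ and **every SNR**,
$$P_m^*\ge\Big(\frac{c_\alpha}{\log N_s}\Big)^NN_s^{-d}\quad(M=P=1),\qquad P_m^*\ge c_{\alpha,M,N}\,N_s^{-dM^2-(M^2-1)/2}\quad(M=P).$$
In the second bound, counting equations would have given $N$ in place of $d$.

## 5 Discussions

The lower bounds use the false alarm constraint only at the noise power $\sigma^2(1+\rho)$. At an SNR of $-20$ dB, a noise uncertainty of $0.05$ dB is therefore enough for them to apply.

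The quantity $1/(2|r|^2)$ is the merit factor of the sequence $h$. Golay's ergodicity postulate [14] treats the autocorrelations of a random binary sequence as independent. Its analogue for complex Gaussian sequences predicts $N^{-1}\log V(\varepsilon)=2\log\varepsilon+O(1)$. Theorem 5(a) gives instead
$$\liminf_{N\to\infty}N^{-1}\log V(\varepsilon)\ge\sqrt2\log\varepsilon-\log\log(1/\varepsilon)-C.$$
So the Gaussian analogue fails at the exponential scale for small fixed $\varepsilon$. We make no claim about binary sequences.

The small parameter in the proof of Theorem 2 is $\varepsilon^{1/m}$. For long channels, convergence in Theorem 3 may therefore be slow, and we have not compared the detectors at practical sample sizes. The lower bounds also require Gaussian sources, since other sources may be detectable from higher order statistics.

The following questions remain open.

(1) What is the exact exponent when $P\ge M$ and $P>1$? Theorem 1 shows that MME and EME attain it. For $M=P$, Theorem 5(b) bounds it on one side.

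(2) What is the smallest smoothing factor that attains the exponent $d$? We proved that $L=N+1$ suffices. The statistic $\Lambda$ uses only $m\approx N/\sqrt2$ lags, but our proof needs the remaining lags to exclude channels that are far from flat.

## 6 Conclusions

We considered white Gaussian sources in normalized iid Rayleigh multipath, with at least as many sources as receivers. In this model, no blind detector improves on the decay rate of the miss probability of MME and EME with $L\ge N+1$. In the scalar case that rate is $N_s^{-d}$ with $d\approx N/\sqrt2$, times a logarithm when the number of taps is a Pell number. What can be improved is the constant. For long scalar channels and $L=N+1$, the available asymptotic gain is a factor of order $\log N$ in sample size, and ACL obtains it.

## Appendix A

We first give a volume estimate, which is used in both appendices.

**Lemma 2.** *For $|e_1|,\dots,|e_n|\le1$, the set*
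$$Q_n=\Big\{u\in\mathbb C^n:\ \max_k|u_k|\le n^{-1/2},\ \ \sup_{|z|=1}\Big|\sum_ke_ku_kz^k\Big|\le1\Big\}$$
*has volume at least $(c/n)^n$, with $c$ absolute.*

*Proof.* Let the $u_k$ be independent complex Gaussians of variance $1/n$. Require the real and imaginary parts of each $u_k$ to be at most $(2n)^{-1/2}$ in absolute value. Require those of $\sum e_ku_kz^k$ to be at most $1/3$ at the $7n$-th roots of unity. By Bernstein's inequality the supremum on the circle is then at most $(\sqrt2/3)/(1-\pi/7)<1$, so $u\in Q_n$.

These conditions define $16n$ symmetric slabs, each of probability at least $c$. By Šidák's inequality [15], the Gaussian probability of an intersection of symmetric slabs is at least the product of their probabilities. The density of $u$ is at most $(n/\pi)^n$, and the claim follows. ∎

*Proof of Theorem 4.* Constants depend only on $\alpha$. We have $m\asymp N$ and $m-1<d\le m$. The series for ${}_1F_1$ gives
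$$\exp\Big(\sum_{k<m}|y_k|^2\Big)\le\Lambda(y)\le\exp\Big(\sum_{k\le m}|y_k|^2\Big).\tag{10}$$
With Markov's inequality for $|\xi|^2$, this yields $1-\alpha\le J^*\le\gamma^*\le e^{N/\alpha}$. It remains to show that $J_i^{1/d}\asymp\log N$.

*Thresholds.* We have
$$S_2(y)\le S_1(y)\le4\sup_{|z|=1}\Big|\sum_ky_kz^k\Big|.\tag{11}$$
A union bound over the $7N$-th roots of unity gives $\tau_i\le C\sqrt{N\log N}$.

For the reverse bound, put $L=N+1$. The Rayleigh quotients of $\mathcal T(\xi)$ at the Fourier vectors are
$$Z_j=2\operatorname{Re}\sum_{k=1}^N(1-k/L)\,\xi_ke^{2\pi ijk/L},\qquad0\le j<L.$$
Their variances are at most $L$. Pairing $k$ with $L-k$ gives $\mathrm E(Z_j-Z_l)^2\ge L$ for $j\ne l$. Sudakov's minoration gives $\mathrm E\max_j(-Z_j)\ge c\sqrt{L\log L}$, and Gaussian concentration bounds the fluctuations by $O(\sqrt L)$. Hence $\tau_i^2\asymp N\log N$ for large $N$.

*Upper bound.* If $S_i(y)\le\tau_i$, then $\tau_iI+\mathcal T(y)\succeq0$. Parametrize the interior of this set by the reflection coefficients $\kappa_j$ of the Levinson recursion, which range over the unit disc. Given the earlier lags, $y_k$ is an affine function of $\kappa_k$ and fills a disc of radius $\tau_i\prod_{j<k}(1-|\kappa_j|^2)$. The projection of the set on the first $m$ coordinates therefore has volume
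$$\prod_{j=1}^m\frac{\pi\tau_i^2}{2(m-j)+1}\le\frac{(\pi\tau_i^2)^m}{m!}.$$
By (10), $J_i\le\tau_i^{2m}/m!\le(C\log N)^m$.

*Lower bound.* Take all $e_k=1$ in Lemma 2. By (11), for large $N$ the set $\{S_i\le\tau_i\}$ contains
$$\tfrac18\tau_iQ_{m-1}\times\sqrt N\,Q_{N-m+1}.$$
The second factor lies in the ball of radius $\sqrt N$, so Lemma 2 shows that its Gaussian measure is at least $c^N$. By (10) and Lemma 2 again,
$$J_i\ge c^N(\tau_i^2/N)^{m-1}\ge(c\log N)^{m-1}.\qquad∎$$

## Appendix B

We prove Theorem 5. Throughout, $p=\lfloor N/2\rfloor$, $q=N-p$ and $t=\varepsilon^{1/m}$. We use $N/2\le m\le N$ and $t^{W+T_{m-1}}=\varepsilon^d$.

*Proof of (a).* All constants are absolute. Put $e_k=\min(\varepsilon,t^k)$, and consider the polynomials
$$G(z)=1+\sum_{k=1}^Ng_kz^k,\qquad g_k=e_ku_k/10,\qquad u\in Q_N+(0,\dots,0,2).$$
They satisfy $|G-1|\le0.3$ on the closed unit disc, $|g|\le0.3\varepsilon$, and $|g_N|\ge\varepsilon^2/10$. By Lemma 2, their coefficient vectors fill a volume at least $(c/N)^N\prod_ke_k^2$.

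Write $G=\prod_i(1-x_iz)$. Then $0<|x_i|<1$, and the $x_i$ are distinct for almost every $G$. For each set $S$ of $p$ indices, put
$$h(z)\propto\prod_{j\notin S}(1-x_jz)\prod_{i\in S}(z-\bar x_i).$$
Distinct pairs $(G,S)$ give distinct channels. On the unit circle $|h|\propto|G|$, so Parseval's identity gives $|r|\le2.3|g|\le\varepsilon$.

The Jacobian of polynomial multiplication is the resultant. Hence the channel density in the coordinates (7) is
$$\frac{N!}{\pi^N}(1+|g|^2)^{-N-1}\prod_{i\in S,\,j\notin S}|1-\bar x_ix_j|^2,$$
and $dg=\prod_{i\in S,j\notin S}|x_i-x_j|^2\,dw$. It follows that
$$V(\varepsilon)\ge c^NN!\int\sum_{|S|=p}\ \prod_{i\in S,\,j\notin S}\Big|\frac{1-\bar x_ix_j}{x_i-x_j}\Big|^2dg.\tag{12}$$
The sum is at least the geometric mean of its terms, which is $\Xi^{\vartheta}$ with
$$\Xi=\prod_{i\ne j}\frac{|1-\bar x_ix_j|}{|x_i-x_j|},\qquad\vartheta=\frac{2pq}{N(N-1)}\le1.$$

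We bound $\Xi$ in three steps. First, expanding the logarithms gives
$$\prod_{i,j}(1-\bar x_ix_j)=\exp\Big(-\frac1\pi\int_{|z|<1}|G'/G|^2\Big)\ge e^{-N}.$$
Second, the arithmetic–geometric mean inequality and $1-u\le\log(1/u)$ bound the diagonal factors:
$$\prod_i(1-|x_i|^2)\le\Big(\frac2N\log\frac1{|g_N|}\Big)^N\le\Big(\frac{C\log(1/\varepsilon)}N\Big)^N.$$
Third, Jensen's formula for $G(z/t)$ gives
$$\prod_i\max(1,|x_i|/t)^2\le1+\sum_k|g_k|^2t^{-2k}\le2.$$
Hadamard's inequality for the Vandermonde determinant then gives $\prod_{i\ne j}|x_i-x_j|\le(2N)^Nt^{N(N-1)}$.

Together these give $\Xi\ge(c/\log(1/\varepsilon))^Nt^{-N(N-1)}$, where we may take $c<\log2$. Hence $\Xi^\vartheta\ge(c/\log(1/\varepsilon))^Nt^{-2pq}$. Insert this in (12) and use $t^{-pq}\prod_ke_k=t^{W+T_{m-1}}=\varepsilon^d$. ∎

*Proof of (b).* It suffices to treat small $\varepsilon$. We first work with unnormalized channels near $z^pI$. On the unit circle write
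$$H(z)=z^p\,U A(z)B(z)^\dagger.$$
Here $U$ is a constant matrix near $I$, and $A,B$ are matrix polynomials near $I$ of degrees at most $q,p$, with $A(0)=B(0)=I$. By the inverse function theorem, $(U,A,B)$ are local coordinates.

The same theorem gives a factorization $B^\dagger B=B_1SB_1^\dagger$ on the circle. Here $S$ is a constant Hermitian matrix near $I$, and $B_1$ has the same form as $B$, with $B_1=B+O(|B-I|^2)$. So $(U,A,B_1)$ are also local coordinates, and
$$HH^\dagger=U(AB_1)S(AB_1)^\dagger U^\dagger.$$

Factor $1-z^N=a(z)b(z)$ with degrees $q,p$ and $a(0)=b(0)=1$. At $(aI,bI)$, matrix multiplication has differential $(X,Y)\mapsto bX+aY$, where $X(0)=Y(0)=0$. Since $a$ and $b$ are coprime, this map is injective, and hence bijective. Therefore the pairs near $(aI,bI)$ whose product has $k$-th coefficient $O(t^{m-k})$ for $1\le k<m$ fill a volume at least $ct^{2M^2T_{m-1}}$.

Now substitute $tz$ for $z$. We obtain pairs $(A,B_1)$ near $(I,I)$ with $AB_1=I+O(\varepsilon)$, filling a volume at least
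$$ct^{2M^2(W+T_{m-1})}=c\,\varepsilon^{2dM^2}.$$
For each such pair, the matrices $U$ near $I$ with $USU^\dagger=I+O(\varepsilon)$ fill a volume at least $c\varepsilon^{M^2}$.

All the resulting channels satisfy $HH^\dagger=I+O(\varepsilon)$. They lie in a shell of thickness $O(\varepsilon)$ around the sphere, and their radial projections satisfy $|D|\le C\varepsilon$. Hence $V(C\varepsilon)\ge c\varepsilon^{2dM^2+M^2-1}$. ∎
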